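# The Attainable Precision of the CO₂ Airborne Fraction: An Exact Asymptotic Minimax Bound for Linear Carbon Cycles, Through Net Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

When the CO₂ airborne fraction is constant, regression estimates it from $T$ years of data at rate $T^{3/2}$. We determine how much of this precision remains when constancy is dropped. We let the carbon cycle be any linear, time-invariant system whose pulse response is a mixture of decaying exponentials. Emissions are an initially rising smooth trend plus a sub-Gaussian random walk, observed exactly from their onset. The errors are stationary, Gaussian and independent of emissions, with positive spectral density and long-run variance $\omega^2$. We show that the minimax mean squared error for the airborne fraction of a year with emissions $E_t$ is asymptotic to $\kappa\,\omega^2(\log T)^2/(TE_t^2)$. The constant $\kappa$ equals $41/(8\pi^2)$ in the last year of the sample and $5/(8\pi^2)$ in its interior, with an explicit transition between the two. It is the same for all such emission paths, including those that cross zero, and an explicit linear estimator attains it. Under a linear trend and independent errors, the ratio-based, regression-based and Kalman estimators of the last year's fraction have worst-case rate at most $T$, against the optimal $T^{3/2}/\log T$.

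---

The airborne fraction (AF) relates the yearly growth of atmospheric CO₂, $G_t$, to anthropogenic emissions, $E_t$. Bennedsen, Hillebrand and Koopman (2024), henceforth BHK, estimate it from the regression $G_t=\alpha E_t+u_t$. With emissions following a random walk with drift, their estimator converges at rate $T^{3/2}$, while the mean of the ratios $G_t/E_t$ converges at rate $T$. Vera-Valdés and Grivas (2024) extend the analysis to measurement errors.

These rates concern a constant AF. A linear carbon cycle gives a constant AF under exponentially growing emissions, but not in general (Raupach, 2013), and constancy on the historical record is disputed (Vera-Valdés, 2026). For scenarios with falling emissions, BHK let the coefficient vary and apply the Kalman smoother. They illustrate the method on climate model output, which leaves open how precise it is and how precise any method can be.

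We answer the second question to first order, including the constant, for the multi-exponential response models used in carbon-cycle studies (e.g., Joos et al., 2013). The number of exponentials and their time scales are unrestricted. We prove a lower bound for all estimators and give an estimator that attains it. We also show that, under a linear trend and independent errors, the existing estimators miss the bound at the end of the sample by a polynomial factor.

The closest mathematical result is due to Brown and Grabovsky (2024, Theorem 4.1). In a deterministic study of completely monotone functions, they consider the unit ball of the Hardy space of the right half-plane. They show that the largest value at $1$ of a function with $L^2(0,1)$ norm at most $\epsilon$ is asymptotic to $(\sqrt2/\pi)\epsilon|\log\epsilon|$. With $\epsilon=T^{-3/2}$, this suggests the constant $36/(8\pi^2)$ at the end of the sample. Results on analytic regression functions (Golubev, Levit and Tsybakov, 1996) suggest a single factor $\log T$ in the interior.

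Neither prediction is correct in the emissions model of BHK. The random walk has no effect on the limiting variance of their estimator, but here it adds $5/(8\pi^2)$ to the constant, and in the interior it determines the order of the risk. To our knowledge, this term and the resulting minimax formula are new.

Two further ideas are borrowed. Minimax linear estimation and the use of hardest one-dimensional subfamilies go back to Ibragimov and Khasminskii (1985) and Donoho (1994). That mixtures of exponentials have effective dimension $O(\log^2T)$ is known from rational approximation (Beckermann and Townsend, 2017) and underlies spectral filtering (Hazan, Singh and Zhang, 2017). We need the exact leading constant of such a dimension, at an accuracy that varies with the lag.

## Emissions, linear sinks, and the yearly airborne fraction

Let $h_j$ be the share of an emission pulse that is still airborne after $j$ years. There are no emissions before year $1$, so we put $\Delta E_1=E_1$ and $\Delta E_t=E_t-E_{t-1}$ for $t\ge2$. The excess atmospheric stock is $\sum_{j<t}h_jE_{t-j}$, and we observe

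$$
G_t=m_t(h)+u_t,\qquad m_t(h)=\sum_{j=0}^{t-1}h_j\,\Delta E_{t-j},\qquad t=1,\dots,T. \tag{1}
$$

When $E_t\neq0$, the AF of year $t$ is $\alpha_t=m_t(h)/E_t$. Equation (1) then becomes the time-varying regression $G_t=\alpha_tE_t+u_t$. We make three assumptions.

**(A1)** Emissions are observed and satisfy $E_t=E_0+Te(t/T)+\sum_{i\le t}\xi_i$ for $t\geq1$. Here $E_0$ is a constant, $e\in C^2[0,1]$, $e(0)=0$ and $e'(0)=b>0$. The $\xi_i$ are iid and sub-Gaussian, with mean zero and variance $\sigma_\xi^2>0$.

**(A2)** The response belongs to the class $\mathcal H$ of sequences $h_j=\int_{[0,\infty)}e^{-\lambda j}\mu(d\lambda)$, where $\mu$ is a nonnegative measure of mass at most one.

**(A3)** The errors $u_t$ are stationary, Gaussian, of mean zero and independent of emissions. Their autocovariances are absolutely summable with sum $\omega^2$, and their spectral density is strictly positive.

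The choice $e(x)=bx$ gives a random walk with drift. Other choices let emissions peak, reach zero and turn negative. The response $h_j\equiv\alpha$ gives a constant AF.

We measure precision by the minimax risk conditional on emissions,

$$
R_{T,t}=\inf_{\tilde\alpha}\ \sup_{h\in\mathcal H}\ \mathbb E_h\big[(\tilde\alpha-\alpha_t)^2\mid E_1,\dots,E_T\big],
$$

where the infimum is over all estimators based on the $T$ years of data.

## A minimax estimator of the airborne fraction

For a retention factor $\rho\in[0,1]$, let $m_0^\rho=0$ and $m_i^\rho=\rho\,m_{i-1}^\rho+\Delta E_i$. This is the atmospheric growth produced by the response $h_j=\rho^j$. Every response in $\mathcal H$ is a mixture of these. The largest bias of $\sum_iw_iG_i$ as an estimator of $m_t(h)$ is therefore

$$
\operatorname{bias}(w)=\max_{0\le\rho\le1}\Big|m_t^\rho-\sum_{i=1}^Tw_im_i^\rho\Big|.
$$

Define

$$
\hat w=\arg\min_{w\in\mathbb R^T}\big\{\|w\|^2+\operatorname{bias}(w)^2\big\},\qquad
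\hat\alpha_t=\frac1{E_t}\sum_{i=1}^T\hat w_iG_i. \tag{2}
$$

The program is strictly convex and uses only the emissions data. It requires no bandwidth, model order or error variance.

### The bound and its attainment

Let $J_0$ and $J_1$ be the Bessel functions of the first kind, and put

$$
\Lambda(s)=J_0(s)^2+J_1(s)^2,\qquad s_{T,t}=\frac3\pi(\log T)\operatorname{arcosh}(T/t).
$$

The function $\Lambda$ decreases from $\Lambda(0)=1$ to zero. Proposition S3 of the Supplementary Information shows that under (A1)–(A3), for every fixed $\eta\in(0,1)$,

$$
R_{T,t}=(1+o_p(1))\,\frac{5+36\,\Lambda(s_{T,t})}{8\pi^2}\cdot\frac{\omega^2(\log T)^2}{T\,E_t^2}, \tag{3}
$$

uniformly over the years $\eta T\le t\le T$ with $E_t\ne0$. The estimator (2) attains this risk, and its bias is negligible relative to its standard deviation. Hence $\hat\alpha_t\pm1.96\,\omega\|\hat w\|/|E_t|$ has asymptotic coverage $95\%$, uniformly over $\mathcal H$.

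The term $36\Lambda$ in (3) comes from the trend. It matters only when $T-t$ is at most of order $T/(\log T)^2$. The term $5$ comes from the yearly emission shocks, which carry more information than the trend about the response at lags below $\sqrt T$. At those lags the response has about $5(\log T)^2/(8\pi^2)$ effective parameters. Each adds $\omega^2/T$ to the risk for $m_t(h)$.

## The airborne fraction under rising emissions

For $e(x)=bx$ and $t=T$, equation (3) gives

$$
R_{T,T}=(1+o_p(1))\,\frac{41}{8\pi^2}\,\frac{\omega^2(\log T)^2}{b^2T^3}.
$$

In the constant-AF model, least squares has asymptotic variance $3\omega^2/(b^2T^3)$. Allowing every response in $\mathcal H$ thus multiplies the risk by $41(\log T)^2/(24\pi^2)$. The same price is paid when the response is known to lie within any fixed distance of a given constant.

The existing estimators lose much more. When emissions are positive, the mean ratio, the cumulative AF and least squares are weighted averages of the ratios $G_i/E_i$, with weights proportional to $1$, $E_i$ and $E_i^2$. Each Kalman update for a random-walk coefficient is a convex combination of the previous estimate and the new ratio. With diffuse initialization, the filtered and smoothed estimates of $\alpha_T$ are therefore also such averages, however the variance parameters are estimated.

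Proposition S4 shows that, with iid errors, every such average has worst-case mean squared error at least of order $T^{-2}$. The single ratio $G_T/E_T$ already achieves this order. The estimator (2) reduces the worst-case error by a factor at least of order $\sqrt T/\log T$, and no further first-order improvement is possible.

## The airborne fraction through net zero

The emissions path enters (3) only through $E_t^2$. Because the statement is uniform in $t$, it covers dates selected from the emissions data, such as the year in which a declining path crosses zero.

The worst-case risk tends to zero if and only if $|E_t|\sqrt T/\log T\to\infty$. Thus the AF can be estimated consistently in a year when emissions are only as large as one yearly increment. In such a year the ratio $G_t/E_t$ has a variance that does not vanish. If $|E_t|$ is of order $(\log T)/\sqrt T$ or smaller, no estimator has vanishing worst-case risk.

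## Discussion

Table 1 collects the results for a linear trend. The limiting standard error in the last year is $\sqrt{41/5}\approx2.9$ times that in an interior year, after scaling by emissions.

**Table 1.** *Worst-case mean squared error for $e(x)=bx$ and iid Gaussian errors with variance $\omega^2$.*

| Responses | Year | Estimator | Asymptotic risk |
|---|---|---|---|
| Constant | Any | Least squares (BHK) | $3\omega^2/(b^2T^3)$ |
| $\mathcal H$ | $T$ | Any weighted average of ratios | At least of order $T^{-2}$ |
| $\mathcal H$ | $T$ | Minimax, attained by (2) | $41\omega^2(\log T)^2/(8\pi^2b^2T^3)$ |
| $\mathcal H$ | $\lfloor xT\rfloor$, $0<x<1$ | Minimax, attained by (2) | $5\omega^2(\log T)^2/(8\pi^2b^2x^2T^3)$ |

The limits are taken as $\log T$ grows, so the constants should not be read as standard errors for a 64-year record. For any $T$, the exact worst-case risk of (2) is $\{\hat w'\Omega\hat w+\operatorname{bias}(\hat w)^2\}/E_t^2$, where $\Omega$ is the covariance matrix of the errors. We have not applied the estimator to data.

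The bound is a worst-case statement and does not exclude smaller errors at particular responses. The model also omits nonlinear sinks, measurement error in emissions and a long pre-sample emissions history.

---

# Supplementary Information

## S1 Notation and preliminary bounds

Assume (A1). Fix $\eta\in(0,1)$ and $\delta\in(0,1/100)$, and put $L=\log T$ and $Q=\lceil T^{1/2+\delta}\rceil$. All statements are for large $T$. Remainder terms are uniform in $\eta T\le t\le T$ and in the response. Constants $c,C>0$ may depend on the model, $\eta$ and $\delta$. The constants implied by $O(\delta)$, $O(\sqrt\delta)$ and $O(\delta^{1/4})$ do not depend on $\delta$.

Let $\mathcal V$ be the space of Laplace transforms $h(z)=\int e^{-\lambda z}\mu(d\lambda)$ of finite real signed measures on $[0,\infty)$. Write $\|h\|_{TV}$ for the total variation of $\mu$. We also regard $h$ as the vector $(h_0,\dots,h_{T-1})$, with Euclidean norm $\|h\|$. We split it as $h=h^-+h^+$, with $h^-$ supported on $j<Q$ and $h^+$ on $j\ge Q$. Put $(\Delta h)_j=h_j-h_{j-1}$, with $h_{-1}=0$.

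Let $F=F(h)$ be the vector of partial sums $F_i=\sum_{j<i}h_j$, $1\le i\le T$. These are the values at the integers of

$$
F(z)=\int\frac{1-e^{-\lambda z}}{1-e^{-\lambda}}\,\mu(d\lambda),
$$

where the integrand equals $z$ at $\lambda=0$. On $\operatorname{Re}z>0$, both functions are analytic, with $|h(z)|\le\|h\|_{TV}$ and $|F(z)|\le4(1+|z|)\|h\|_{TV}$.

Put $d_i=T\{e(i/T)-e((i-1)/T)\}$ and $\xi^{(i)}=(\xi_i,\dots,\xi_1,0,\dots,0)\in\mathbb R^T$. The vector of means in (1) is

$$
m(h)=Dh+\Xi h+E_0h,\qquad (Dh)_i=\sum_{j<i}h_jd_{i-j},\qquad(\Xi h)_i=\langle\xi^{(i)},h\rangle.
$$

We have $d_1=b+O(1/T)$ and $d_{i+1}-d_i=O(1/T)$. Summation by parts gives

$$
Dh=bF+KF,\qquad c\|F\|\le\|Dh\|\le C\|F\|, \tag{S1}
$$

where $K$ is lower triangular with entries $O(1/T)$. The lower inequality follows from the discrete Gronwall lemma. The constants in (S1) do not depend on $\delta$.

**Lemma S1.** *Let $h\in\mathcal V$, and let $f$ be either $h(\cdot)$ or $F(\cdot)$. For $L^3\le N\le T/2$, let $\|f\|_N$ be the Euclidean norm of the values of $f$ at the integers in $[N,2N]$. Let $y,y'\in[N,2N]$ with $|y-y'|\le1$, and put $x=2y/N-3$. Then:*

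*(i) $|f(y)|\le CLN^{-1/2}\|f\|_N+T^{-15}\|h\|_{TV}$.*

*(ii) $|f(y)-f(y')|\le CL^3N^{-3/2}\|f\|_N+T^{-15}\|h\|_{TV}$.*

*(iii) If $|x|<1$, then $|f(y)|\le C_0(L/N)^{1/2}(1-x^2)^{-1/4}(\|f\|_N+T^{-15}\|h\|_{TV})$, with $C_0$ absolute.*

*(iv) For integers $L^3\le R\le T/2$,*

$$
\Big(\sum_{R\le j<T}\{f(j+1)-f(j)\}^2\Big)^{1/2}\le\frac{CL^3}R\Big(\sum_{R\le j\le T}f(j)^2\Big)^{1/2}+T^{-10}\|h\|_{TV}.
$$

*(v) There is a subspace $S\subset\mathbb R^T$ of dimension $O(L^2)$, not depending on $h$, with $\operatorname{dist}(h,S)\le T^{-15}\|h\|_{TV}$.*

*Proof.* The Bernstein ellipse of $[N,2N]$ with parameter $4$ lies in the right half-plane. A function analytic and bounded by $M$ there is within $2M4^{-n}/3$ of a polynomial $p$ of degree $n$ on the interval (Trefethen, 2013, Theorem 8.2). With $n=\lceil20L\rceil$, the error is at most $T^{-25}\|h\|_{TV}$ for every $1\le N\le T$. For (v), take the vectors that are arbitrary at $j=0$ and polynomial of degree at most $n$ on each block $[2^i,2^{i+1})$.

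Markov's inequality gives $\sup|p'|\le2n^2N^{-1}\sup|p|$. Hence $|p|\ge\frac12\sup|p|$ on an interval of length $N/(4n^2)$, which contains at least $N/(8n^2)$ integers. It follows that $\sup|p|\le CnN^{-1/2}\|p\|_N$. This proves (i) and (ii).

The total variation of $p^2$ is at most $2n\sup p^2$. Comparing the integral with the sum gives

$$
\int_N^{2N}p^2\le2\|p\|_N^2+4n\sup p^2\le C\|p\|_N^2,
$$

with $C$ absolute, because $N\ge L^3$. Expand $p$ in Legendre polynomials and use $(1-x^2)^{1/4}|P_l(x)|\le(2/(\pi l))^{1/2}$ for $l\ge1$ (Szegő, 1975, Theorem 7.3.3). The Cauchy–Schwarz inequality gives (iii).

For (iv), sum the squares of (ii) over the blocks $[2^iR,2^{i+1}R]\subset[R,T]$ and the block $[T/2,T]$. Each pair $(j,j+1)$ lies in one of these blocks, and each integer lies in at most three. ∎

Define the deterministic seminorm

$$
I(h)=\big(\|Dh\|^2+\sigma_\xi^2T\|h\|^2\big)^{1/2}.
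$$

**Lemma S2.** *Let $P$ be a deterministic orthogonal projection of rank $O(L^2)$, and let $Z$ be a deterministic matrix of operator norm at most $2$. Then*

$$
\max_{i\le T}\Big|\|P\xi^{(i)}\|^2-\sigma_\xi^2\sum_{j<i}P_{jj}\Big|=O_p(L^{3/2}). \tag{S2}
$$

*Moreover, simultaneously for all $h\in\mathcal V$,*

$$
\max_{i\le T}|\langle\xi^{(i)},Zh\rangle|\le O_p(L)\big(\|Zh\|+T^{-10}\|h\|_{TV}\big), \tag{S3}
$$

$$
\big|m_t(h)-bF_t-\langle\xi^{(t)},h^-\rangle\big|\le O_p(T^{-1/2})\big(I(h)+\|h\|_{TV}\big), \tag{S4}
$$

$$
\big|\|m(h)\|-I(h)\big|\le o_p(1)\big(I(h)+T^{-1}\|h\|_{TV}\big). \tag{S5}
$$

*Proof.* The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that, for a deterministic matrix $Y$,

$$
\mathbb P(|\xi'Y\xi-\mathbb E\xi'Y\xi|>y)\le2\exp\{-c\min(y^2/\|Y\|_F^2,\ y/\|Y\|_{op})\}.
$$

Take $y$ to be a large multiple of $L^{3/2}$. A union bound over $i$ gives (S2).

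For (S3), approximate $h$ by an element of $S$ and apply (S2) to the projection onto $ZS$. The approximation error is controlled by $\max_i\|\xi^{(i)}\|=O_p(\sqrt T)$.

Lemma S1(iv), with $f=F$ and $R=Q$, gives

$$
\|h^+\|\le CL^3T^{-1/2-\delta}\|Dh\|+T^{-10}\|h\|_{TV}.
$$

Also $|(KF)_t|+\|E_0h\|\le CT^{-1/2}I(h)$. Together with (S3), these bounds prove (S4). They also show that $\|\Xi h^+\|$, $\sqrt T\|h^+\|$ and $\|E_0h\|$ are bounded by the right side of (S5).

The matrices $D$ and $\Xi$ have operator norms $O_p(T)$. By Lemma S1(v), it remains to show that

$$
\|Dg+\Xi g^-\|^2=(1+o_p(1))\big(\|Dg\|^2+\sigma_\xi^2T\|g^-\|^2\big)\quad\text{uniformly over }g\in S.
$$

Let $a,\tilde a$ be deterministic unit vectors supported on $j<Q$, and let $v$ be any deterministic unit vector. Write $\Xi a=X_a\xi$, with $X_a$ lower triangular Toeplitz. Then $\|X_a\|_{op}\le\|a\|_1\le\sqrt Q$ and $\|X_a\|_F\le\sqrt T$. Therefore

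$$
\mathbb E\langle\Xi a,\Xi\tilde a\rangle=\sigma_\xi^2T\langle a,\tilde a\rangle+O(Q),\qquad
\operatorname{Var}\langle\Xi a,\Xi\tilde a\rangle\le C\|X_a'X_{\tilde a}\|_F^2\le CQT,
$$

and $\mathbb E\langle\Xi a,v\rangle^2\le\sigma_\xi^2Q$.

Apply these bounds to orthonormal bases of $\{g^-:g\in S\}$ and of $DS$, each with $O(L^2)$ elements. Uniformly over $S$, we obtain

$$
\|\Xi g^-\|^2=\{\sigma_\xi^2T+O_p(L^2\sqrt{QT})\}\|g^-\|^2,\qquad
|\langle\Xi g^-,Dg\rangle|\le O_p(L^2\sqrt Q)\|g^-\|\|Dg\|.
$$

Since $L^2\sqrt Q=o(\sqrt T)$, the claim follows. ∎

The next lemma turns analytic functions into elements of $\mathcal V$. Put $\varphi=\frac\pi2(1+\delta/2)$, and let $\Gamma$ be the positively oriented boundary of the sector $|\arg z|\le\varphi$.

**Lemma S3.** *Let $f$ be analytic off $(-\infty,0]$, real on $(0,\infty)$, and $O(\min(|z|,|z|^{-1}))$ on the sector. Then $f(z)=\int_0^\infty e^{-\lambda z}q(\lambda)\,d\lambda$ for $\operatorname{Re}z>0$, where $q$ is real and*

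$$
\int_0^\infty\lambda^i|q(\lambda)|\,d\lambda\le C\int_\Gamma|f(\zeta)||\zeta|^{-1-i}|d\zeta|,\qquad i=0,1.
$$

*Proof.* Insert $(\zeta-z)^{-1}=-\int_0^\infty e^{-\lambda(z-\zeta)}d\lambda$ into Cauchy's formula on $\Gamma$. This gives $q(\lambda)=-(2\pi\mathrm i)^{-1}\int_\Gamma f(\zeta)e^{\lambda\zeta}d\zeta$, which is real by symmetry. The bounds follow from $\operatorname{Re}\zeta=-|\zeta||\cos\varphi|$ on $\Gamma$. ∎

From here on, write $s=s_{T,t}$ and

$$
A_1^2=\frac{36\Lambda(s)}{8\pi^2}\frac{L^2}T,\qquad A_2^2=\frac5{8\pi^2}\frac{L^2}T,\qquad A^2=A_1^2+A_2^2.
$$

We use the standard facts $\Lambda>0$, $\Lambda(s)=O(1/s)$ and $s\Lambda'(s)=-2J_1(s)^2$. The last gives $|d\log\Lambda/d\log s|\le2$.

## S2 The contribution of the trend

**Proposition S1.** *(i) For all $h\in\mathcal V$,*

$$
|bF_t|\le\{A_1+O(\sqrt\delta)A_2\}\|Dh\|+CT^{-1/2}\|h\|_{TV}.
$$

*(ii) If $s\le1/\delta$, there is a deterministic $g_1\in\mathcal V$ with*

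$$
\|Dg_1\|=1,\qquad\|g_1\|\le CL^3/T,\qquad\|g_1\|_{TV}\le T^{-\delta/2},\qquad bF_t(g_1)=(1+O(\delta))A_1.
$$

*Proof.* Put $\theta_0=\operatorname{arcosh}(T/t)=\pi s/(3L)$.

*The case $s>1/\delta$.* If $t<3T/4$, apply Lemma S1(iii) with $N=2t/3$ and $x=0$. If $t\ge3T/4$, apply it with $N=T/2$, for which $1-x^2\ge4(1-t/T)\ge\theta_0^2$. In both cases,

$$
|F_t|\le O(\sqrt\delta)\,LT^{-1/2}(\|F\|+T^{-15}\|h\|_{TV}),
$$

and (i) follows from (S1). Assume from now on that $s\le1/\delta$. Then $\theta_0\to0$ and $t/T\to1$.

*A kernel.* Let $k=(1\pm\delta)3L/\pi$, with the upper sign for (i) and the lower sign for (ii). Define

$$
H(y)=\int_0^1J_0(ry)J_0(rk\theta_0)\,r\,dr,\qquad V=k^2H(k\theta_0).
$$

The function $H$ is even and entire, with $|H(y)|\le\frac12e^{|\operatorname{Im}y|}$. Its derivatives are bounded by one on the real line. Lommel's integral,

$$
\int_0^1J_0(ry)J_0(rx)\,r\,dr=\frac{yJ_1(y)J_0(x)-xJ_0(y)J_1(x)}{y^2-x^2},
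$$

shows that $|H(y)|\le C(1+y)^{-3/2}$ for $y\geq0$, and that $H(k\theta_0)=\Lambda(k\theta_0)/2$. Hence $V/T=(1+O(\delta))A_1^2$ and $V\asymp L^2$. Plancherel's theorem for the Hankel transform gives $\int_0^\infty H(y)^2y\,dy=H(k\theta_0)$.

Set

$$
W(z)=\frac\theta{\sinh\theta}\,k^2H(k\theta),\qquad z=\operatorname{sech}\theta,\quad|\operatorname{Im}\theta|<\pi.
$$

The map $\cosh$ sends this strip onto $\mathbb C\setminus(-\infty,-1]$ and identifies only $\theta$ and $-\theta$. The right side is even in $\theta$, so $W$ is analytic off $(-\infty,0]$. On $(0,1]$ we have $|dz|=\sinh\theta\operatorname{sech}^2\theta\,d\theta$. Substituting $y=k\theta$ and using the decay of $H$, we obtain

$$
\int_0^1W^2=(1+o(1))V,\qquad\int_0^1|W|\le C\sqrt k,\qquad\sup_{(0,1]}|W|\le k^2,\qquad W(t/T)=(1+o(1))V. \tag{S6}
$$

*Proof of (i).* Let $f(\theta)=F(T\operatorname{sech}\theta)\operatorname{sech}^2\theta$ and $a=\frac\pi2(1+\delta/2)^{-1}$. On $|\operatorname{Im}\theta|\le a$, the function $f$ is even, analytic and bounded by $CTe^{-2|\operatorname{Re}\theta|}\|h\|_{TV}$.

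Its Hankel transform $\tilde f(r)=\int_0^\infty f(\theta)J_0(r\theta)\theta\,d\theta$ is $(2\pi)^{-1}$ times the Fourier transform of $x\mapsto f(|x|)$ on $\mathbb R^2$, evaluated at $(r,0)$. If $\zeta^2=(x_1+\mathrm ia')^2+x_2^2$ with $|a'|\le a$, then $|\operatorname{Im}\zeta|\le a$ and $|\operatorname{Re}\zeta|\ge|x|-a$. We may therefore shift the contour in $x_1$, which gives $|\tilde f(r)|\le CTe^{-ar}\|h\|_{TV}$.

Split the inversion formula $f(\theta_0)=\int_0^\infty\tilde f(r)J_0(r\theta_0)\,r\,dr$ at $r=k$. The ratio $ak/L$ is a constant larger than $3/2$, so Fubini's theorem gives

$$
\Big|(t/T)^2F_t-\int_0^1F(Tx)W(x)\,dx\Big|\le CTke^{-ak}\|h\|_{TV}\le T^{-1/2}\|h\|_{TV}.
$$

Let $w_i=\int_{(i-1)/T}^{i/T}W$. To compare the integral with $\langle w,F\rangle$, use Lemma S1(ii) with $N=i/2$ for $i\ge2L^3$, and the growth bound on $F$ for smaller $i$. The difference is at most $CL^2T^{-1}(L^3\|F\|+L^6\|h\|_{TV})$.

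By (S6), $\|w\|^2\le(1+o(1))V/T$ and $\|w\|_1\le C\sqrt k$. Hence (S1) yields

$$
|b\langle w,F\rangle|\le\|w\|\|Dh\|+C\|w\|_1T^{-1/2}\|F\|\le(1+o(1))\sqrt{V/T}\,\|Dh\|.
$$

This proves (i).

*Proof of (ii).* Put $\Phi(z)=W(z)\{4z/(1+z)^2\}^2$. The added factor is at most one on $[0,1]$ and equals one at $z=1$. Thus (S6) also holds for $\Phi$.

As a function of real $\theta$, $\Phi$ is even. Its second derivative is $O(k^4)$ for $|\theta|\le1$, and its first derivative is $O(k^3e^{-\theta})$ for $\theta\ge1$. Dividing by $|dz/d\theta|$ gives $|\Phi'(z)|\le Ck^4$ on $(0,1]$.

If $\pi/2<|\operatorname{Im}\theta|<\pi$, then $|\arg\cosh\theta|\ge|\operatorname{Im}\theta|$. This follows from $\cosh(x+\mathrm iy)=\cosh x\cos y+\mathrm i\sinh x\sin y$. Therefore $|\operatorname{Im}\theta|\le\varphi$ on the sector $|\arg z|\le\varphi$, and there

$$
|\Phi(z)|\le Ck^2e^{k\varphi}\min(|z|^2,|z|^{-2}).
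$$

Let $q$ be the density given by Lemma S3 for $\Phi(z/T)$. Then $g(z)=\Phi((z+1)/T)-\Phi(z/T)$ is the Laplace transform of $(e^{-\lambda}-1)q(\lambda)$. Consequently

$$
\|g\|_{TV}\le\int\lambda|q|\le Ck^2e^{k\varphi}/T\le CL^2T^{1/2-3\delta/4}.
$$

The derivative bound gives $\|g\|\le CL^4T^{-1/2}$. The partial sums of $g$ are $F_i=\Phi(i/T)$, so $\|F\|^2=(1+o(1))TV$ and $\|F\|_1\le CT\sqrt k$. It follows that $\|KF\|\le C\sqrt{Tk}=o(\|F\|)$ and $\|Dg\|=(1+o(1))b\sqrt{TV}$. Since $F_t=(1+o(1))V$, the function $g_1=g/\|Dg\|$ has the stated properties. ∎

## S3 The contribution of the random walk

Let $n_*=5L^2/(8\pi^2)=TA_2^2$.

**Proposition S2.** *(i) There is a deterministic space $U$ of vectors supported on $j<Q$, with $\dim U\le(1+O(\delta))n_*$, such that*

$$
\operatorname{dist}(h^-,U)\le T^{-1/2-\delta/2}\|h\|_{TV}\qquad\text{for all }h\in\mathcal V.
$$

*(ii) There is a deterministic subspace $\mathcal W\subset\mathcal V$ of dimension $(1+O(\delta))n_*$ such that every $g\in\mathcal W$ satisfies*

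$$
\|g\|_{TV}\le T^{1/2-\delta/5}\|g\|,\qquad\|Dg\|\le CT^{1/2-\delta/2}\|g\|,\qquad\|\Delta g\|\le T^{-\delta/4}\|g\|,
$$

*and $\|g^+\|+|F_t(g)|\le T^{-10}\|g\|$.*

*Proof.* Both parts use interpolation nodes $z_l=e^{y_l}$. Given a constant $\gamma>0$ and an interval contained in $[-L/2,L]$, place the $y_l$ across the interval so that the density $\gamma(L+y)/\pi^2$ has integral one between neighbors. The constant in $n_*$ comes from

$$
\int_0^{L/2}\frac{L+y}{\pi^2}\,dy=n_*.
$$

For fixed $\beta\in(0,1]$, put $\psi(y)=-\log|\tanh(\beta y/2)|$. Then

$$
\left|\frac{z^\beta-z_l^\beta}{z^\beta+z_l^\beta}\right|=e^{-\psi(y-y_l)}\quad\text{for }z=e^y,\qquad\int_{\mathbb R}\psi=\frac{\pi^2}{2\beta}.
$$

We claim that

$$
\sum_l\psi(y-y_l)\ge\frac{\gamma(L+y)}{2\beta}-o(L),\qquad
\sum_{l\ne i}\psi(y_i-y_l)\le\frac{\gamma(L+y_i)}{2\beta}+o(L). \tag{S7}
$$

The first bound is for points $y$ of the interval at distance at least $2\sqrt L$ from its ends. The second is for all nodes.

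Within distance $\sqrt L$ of $y$, every spacing equals $(1+o(1))\pi^2/\{\gamma(L+y)\}$. Let $\ell_-$ and $\ell_+$ be the smallest and largest of these spacings. Since $\psi$ decreases in $|y|$, the first sum is at least $(2/\ell_+)\int_{\ell_+}^{\sqrt L}\psi$. The nearby terms of the second sum total at most $\ell_-^{-1}\int_{\mathbb R}\psi$. All spacings exceed $c/L$, so the other terms total at most $CLe^{-\beta\sqrt L}$. This proves (S7).

*Proof of (i).* Take $\gamma=1+2\delta$, $\beta=1$ and the interval $[-\delta L,(1/2+2\delta)L]$. There are $(1+O(\delta))n_*$ nodes. By (S7), the Blaschke product $\mathcal B(z)=\prod_l(z-z_l)/(z+z_l)$ satisfies

$$
|\mathcal B(j)|\le T^{o(1)}(Tj)^{-1/2-\delta},\qquad1\le j<Q.
$$

Let $r(z)=\sqrt{1+z}\,(1+z/T)$ and $f=h/r$. We work in the Hardy space $H^2$ of the right half-plane, normalized to have reproducing kernel $1/(z+\bar\zeta)$. Then $\|f\|_{H^2}\le C\sqrt L\|h\|_{TV}$.

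Let $f_0$ be the orthogonal projection of $f$ onto the span of the functions $1/(z+z_l)$. Its coefficients are real, and $f-f_0$ vanishes at every node. Thus $f-f_0=\mathcal Bf_1$ with $\|f_1\|_{H^2}\le\|f\|_{H^2}$. Since $|f_1(j)|\le\|f_1\|_{H^2}/\sqrt{2j}$, we get

$$
|h_j-r(j)f_0(j)|\le C\sqrt L\,|\mathcal B(j)|\,\|h\|_{TV},\qquad1\le j<Q.
$$

Let $U$ be spanned by the unit vector at $j=0$ and the vectors $(r(j)/(j+z_l))_{0\le j<Q}$. Summing squares gives $\operatorname{dist}(h^-,U)\le T^{-1/2-\delta+o(1)}\|h\|_{TV}$.

*Proof of (ii).* Take $\gamma=1-\delta$, $\beta=(1+\delta/2)^{-1}$ and the interval $[\delta L,(1/2-\delta)L]$. Again there are $(1+O(\delta))n_*$ nodes. With $p=\lceil40/\delta\rceil$, define

$$
\chi(z)=\Big(\frac z{z+T^\delta}\Big)^p\Big(1+\frac z{T^{1/2-\delta}}\Big)^{-p},\qquad
f_i(z)=\chi(z)\prod_{l\ne i}\frac{z^\beta-z_l^\beta}{z^\beta+z_l^\beta}.
$$

Since $\beta\varphi=\pi/2$, the product has modulus at most one on the sector $|\arg z|\le\varphi$. There,

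$$
|f_i(z)|\le C\min\{|z|T^{-\delta},\,1,\,T^{1/2-\delta}/|z|\}^p. \tag{S8}
$$

Lemma S3 gives $f_i\in\mathcal V$ and $\|f_i\|_{TV}\le CL$.

We have $f_i(z_l)=0$ for $l\ne i$. Also $\chi(z_i)\ge4^{-p}$ and $\gamma/\beta\le1-\delta/2$, so (S7) gives

$$
|f_i(z_i)|\ge T^{-o(1)}(Tz_i)^{-1/2+\delta/4}.
$$

In particular, the $f_i$ are linearly independent.

Let $g=\sum_ic_if_i$ and $M=\sum_i|c_i|$, so that $\|g\|_{TV}\le CLM$. Apply Lemma S1(i) with $N=y=z_i$ to $c_i=g(z_i)/f_i(z_i)$. Summing over the $O(L^2)$ nodes gives

$$
M\le T^{o(1)}\max_i\,(Tz_i)^{1/2-\delta/4}\big(z_i^{-1/2}\|g\|+T^{-15}M\big).
$$

After absorbing the last term, $M\le T^{1/2-\delta/4+o(1)}\|g\|$. This proves the bound on $\|g\|_{TV}$.

By (S8), $|g(j)|\le T^{-19}\|g\|$ for $j\le2T^{\delta/2}$ and for $j\ge T^{1/2-\delta/2}$. This bounds $\|g^+\|$. Combined with Lemma S1(iv), for $f=g$ and $R=\lceil T^{\delta/2}\rceil$, it also bounds $\|\Delta g\|$.

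Let $\mathcal W$ consist of those $g$ in the span with $\sum_{j<T}g_j=0$. This costs at most one dimension. For such $g$, we have $|F_i|\le T^{-18}\|g\|$ when $T^{1/2-\delta/2}\le i\le T$. For smaller $i$, we have $|F_i|\le\sqrt i\,\|g\|$. Hence $\|F\|\le2T^{1/2-\delta/2}\|g\|$, and (S1) completes the proof. ∎

## S4 The minimax risk

We state the result for $m_t(h)$, which is defined even when $E_t=0$. Let $r_{T,t}$ be the minimax mean squared error for $m_t(h)$ over $\mathcal H$, conditional on emissions. When $E_t\ne0$, we have $R_{T,t}=r_{T,t}/E_t^2$.

**Proposition S3.** *Assume (A1)–(A3) and fix $\eta\in(0,1)$. Uniformly over $\eta T\le t\le T$:*

*(i) $r_{T,t}=(1+o_p(1))\,\omega^2A^2$.*

*(ii) The weights in (2) satisfy*

$$
\|\hat w\|=(1+o_p(1))A,\qquad\hat w'\Omega\hat w=(1+o_p(1))\omega^2A^2,\qquad\operatorname{bias}(\hat w)+\max_i|\hat w_i|=o_p(A).
$$

*(iii) For any fixed $h^0\in\mathcal H$ and $\epsilon\in(0,1)$, part (i) remains true with $\mathcal H$ replaced by $\{h\in\mathcal H:\sup_j|h_j-h_j^0|\le\epsilon\}$.*

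*Proof.* **Step 1: an inequality for all responses.** Let $P$ be the projection onto $U$, and write

$$
\langle\xi^{(t)},h^-\rangle=\langle P\xi^{(t)},h^-\rangle+\langle\xi^{(t)},h^--Ph^-\rangle.
$$

Bound the first term by (S2), and the second by (S3) and Proposition S2(i). This gives

$$
|\langle\xi^{(t)},h^-\rangle|\le(1+O(\delta)+o_p(1))A_2\,\sigma_\xi\sqrt T\|h\|+o_p(T^{-1/2})\|h\|_{TV}.
$$

Add the bound in Proposition S1(i), and use $A_1\|Dh\|+A_2\sigma_\xi\sqrt T\|h\|\le A\,I(h)$. By (S4) and (S5),

$$
|m_t(h)|\le\bar A\,\|m(h)\|+B_T\|h\|_{TV}\qquad\text{for all }h\in\mathcal V, \tag{S9}
$$

where $\bar A=(1+O(\sqrt\delta)+o_p(1))A$ and $B_T=O_p(T^{-1/2})=o_p(A)$.

**Step 2: a direction of near equality.** By Proposition S2(ii), the map $g\mapsto g^-$ is injective on $\mathcal W$. Let $\tilde P$ be the projection onto its image. Since $t\ge Q$, (S2) gives

$$
\|\tilde P\xi^{(t)}\|^2=(1+O(\delta)+o_p(1))\,\sigma_\xi^2n_*.
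$$

Choose $g_2\in\mathcal W$ with

$$
g_2^-=\frac{\tilde P\xi^{(t)}}{\sigma_\xi\sqrt T\,\|\tilde P\xi^{(t)}\|}.
$$

Then $\langle\xi^{(t)},g_2^-\rangle=(1+O(\delta)+o_p(1))A_2$. Proposition S2(ii) also gives

$$
\sigma_\xi\sqrt T\|g_2\|\to1,\qquad\|Dg_2\|+\|g_2\|_{TV}\to0,\qquad F_t(g_2)=o(A).
$$

If $s\le1/\delta$, put $g=(A_1g_1+A_2g_2)/A$, and note that $\langle\xi^{(t)},g_1^-\rangle=o_p(A)$ by (S3). If $s>1/\delta$, put $g=g_2$, and note that $A_2=(1+O(\delta))A$. In both cases $I(g)\to1$. With $v=m(g)$, (S4) and (S5) give

$$
\|g\|_{TV}\to0,\qquad\|v\|=1+o_p(1),\qquad m_t(g)=(1+O(\delta)+o_p(1))A. \tag{S10}
$$

The function $g$ depends on emissions. This is permitted, because Lemma S2 holds simultaneously over $\mathcal V$ and the risk is conditional on emissions.

**Step 3: serial correlation.** Put $v_0=0$. Differencing commutes with convolution, so $\Delta v=m(\Delta g)$. The partial sums of $\Delta g$ are the entries of $g$. By (S1) and (S3),

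$$
\|\Delta v\|\le C\|g\|+O_p(L\sqrt T)(\|\Delta g\|+T^{-10})=o_p(1).
$$

Hence $\max_iv_i^2\le2\|v\|\|\Delta v\|=o_p(1)$.

Extend $v$ by zero to all integers. A shift by $l$ places changes it by at most $\min\{2\|v\|,\ |l|(\|\Delta v\|+|v_T|)\}$ in norm. The autocovariances are absolutely summable, so $\|\Omega v-\omega^2v\|=o_p(1)$. By (A3), both $\Omega$ and $\Omega^{-1}$ are bounded in operator norm. Therefore

$$
v'\Omega v=\omega^2+o_p(1),\qquad v'\Omega^{-1}v=\omega^{-2}+o_p(1). \tag{S11}
$$

**Step 4: the lower bound.** Let $\nu$ and $\mu^0$ be the measures of $g$ and $h^0$. Put $\tau_*=\epsilon/(2\|g\|_{TV})$ and

$$
\mu_\tau=(1-\epsilon)\mu^0+\tau_*|\nu|+\tau\nu,\qquad|\tau|\le\tau_*.
$$

These measures are nonnegative and have mass at most one. Their responses are within $\epsilon$ of $h^0$ at every lag.

In this family, $G$ is Gaussian with covariance $\Omega$ and mean equal to a known vector plus $\tau v$. The target is a known number plus $\tau m_t(g)$. The Fisher information for $\tau$ is $v'\Omega^{-1}v$.

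Give $\tau$ the prior density $\tau_*^{-1}\cos^2(\pi\tau/(2\tau_*))$, which vanishes at $\pm\tau_*$ and has Fisher information $\pi^2/\tau_*^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error for $\tau$ from below by the reciprocal of the sum of the two informations. Thus every estimator of $m_t$ has worst-case risk on this family at least

$$
\frac{m_t(g)^2}{v'\Omega^{-1}v+\pi^2/\tau_*^2}=(1+O(\delta)+o_p(1))\,\omega^2A^2.
$$

**Step 5: the estimator.** By (S9), the functional $(m(h),h)\mapsto m_t(h)$ is dominated by the seminorm $(y,h)\mapsto\bar A\|y\|+B_T\|h\|_{TV}$. Extend it to $\mathbb R^T\times\mathcal V$ by the Hahn–Banach theorem. This gives a vector $w$ with

$$
\|w\|\le\bar A,\qquad|m_t(h)-\langle w,m(h)\rangle|\le B_T\|h\|_{TV}\quad\text{for all }h\in\mathcal V.
$$

Thus $\operatorname{bias}(w)\le B_T$, the case $\rho=0$ following by continuity. The minimizer in (2) therefore satisfies

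$$
\|\hat w\|^2+\operatorname{bias}(\hat w)^2\le(1+O(\sqrt\delta)+o_p(1))A^2.
$$

Integrating the definition of the bias against $\nu$ and using (S10), we also have

$$
\langle\hat w,v\rangle\ge m_t(g)-\operatorname{bias}(\hat w)\|g\|_{TV}=(1+O(\delta)+o_p(1))A.
$$

Expanding the square now gives

$$
\|\hat w-Av\|^2+\operatorname{bias}(\hat w)^2\le(O(\sqrt\delta)+o_p(1))A^2.
$$

By (S10), (S11) and $\max_i|v_i|=o_p(1)$, the assertions in (ii) hold up to relative errors $O(\delta^{1/4})+o_p(1)$. The weights $\hat w$ do not depend on $\delta$, so letting $\delta\downarrow0$ proves (ii).

The worst-case risk of $\langle\hat w,G\rangle$ over $\mathcal H$ is $\hat w'\Omega\hat w+\operatorname{bias}(\hat w)^2=(1+o_p(1))\omega^2A^2$. Step 4, with $\delta\downarrow0$, gives the matching lower bound in (i) and (iii). ∎

**Remark S1.** Gaussianity of the errors is used only in Step 4. If the $u_t$ are iid with mean zero and finite variance $\omega^2>0$, part (ii) implies Lindeberg's condition. Then $E_t(\hat\alpha_t-\alpha_t)/(\omega\|\hat w\|)$ is still asymptotically standard normal, uniformly over $\mathcal H$.

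## S5 Weighted averages of yearly ratios

**Proposition S4.** *Assume (A1) with $e(x)=bx$, and let the $u_t$ be iid $N(0,\omega^2)$, $\omega>0$, independent of emissions. Let $\tilde\alpha$ be any estimator satisfying*

$$
\tilde\alpha\ge\min\{G_i/E_i:\ i\le T,\ E_i\ne0\}.
$$

*Take $h_j=\rho^j$ with $\rho=1-1/(10T)$. For every $\epsilon>0$ there is a $c>0$ such that, for large $T$ and with probability at least $1-\epsilon$ over emissions,*

$$
\mathbb P_h\Big(\tilde\alpha-\alpha_T\ge\frac1{10T}\ \Big|\ E_1,\dots,E_T\Big)\ge c.
$$

*Proof.* Let $X_0=0$ and $X_i=\rho X_{i-1}+E_i$ be the excess stock, and put $y_i=X_{i-1}/E_i$ when $E_i\neq0$. Then $\alpha_i=1-y_i/(10T)$, and

$$
10T(G_i/E_i-\alpha_T)=y_T-y_i+10Tu_i/E_i. \tag{S12}
$$

We show that, with conditional probability at least $c$, the right side is at least one for all $i$.

Apply the strong law of large numbers to the random walk and to its time reversal, and note that $0.9\le\rho^j\le1$ for $j\le T$. There are constants $i_0$ and $K_0$ such that, with probability at least $1-\epsilon$, for all $i_0\le i\le T$,

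$$
0.99bi\le E_i\le1.01bi,\qquad0\le X_{i-1}\le0.51bi^2,\qquad E_T-E_i\le1.01b(T-i)+K_0,
$$

and $|y_i|\le K_0$ for all $i<i_0$ with $E_i\ne0$. We work on this event.

For $i\ge i_0$, we have $0\le y_i\le0.52i$ and $X_i-X_{i-1}\ge0.9bi$. Therefore

$$
\begin{aligned}
E_T(y_T-y_i)&=X_{T-1}-X_{i-1}-y_i(E_T-E_i)\\
&\ge b(T-i)\{0.45(T+i-1)-0.53i\}-K_0T\\
&\ge bT(T-i)/3-K_0T.
\end{aligned}
$$

Thus $y_T-y_i\ge(T-i)/4-K_1$ for a constant $K_1$. In particular, $y_T\ge T/5$ for large $T$.

For $i<i_0$, expression (S12) is at least one whenever $u_i/E_i\ge0$, which has probability $1/2$. For $i\ge i_0$, it suffices that

$$
u_i\ge\frac{E_i}{10T}\Big(1+K_1-\frac{T-i}4\Big).
$$

If $T-i\ge8(1+K_1)$, this threshold is at most $-c_1\min(i,T-i)$ for a constant $c_1>0$. The remaining indices are bounded in number, and their thresholds are bounded above. The errors are independent and their Gaussian tail probabilities are summable. The product of the probabilities of all these events is therefore bounded below, uniformly in $T$. ∎

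**Remark S2.** The hypothesis holds for every average of the yearly ratios with nonnegative weights summing to one, including weights that depend on $G_1,\dots,G_T$. It thus covers moving averages with a data-driven window. On paths with positive emissions, it also covers the diffusely initialized Kalman estimate of $\alpha_T$ with variances fitted by maximum likelihood.
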